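# The Limits of Nonparametric Correction of GARCH Filters under Persistent Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mishra, Su and Ullah multiply a parametric conditional variance by a nonparametric function of a few conditioning variables. We find how much any such correction can achieve in a log-normal stochastic volatility model whose volatility of volatility τ tends to zero. Leverage and non-Gaussian returns are allowed, under smoothness and moment conditions. The d conditioning variables may be any lagged returns and any linear filters of a fixed finite list of continuous, piecewise smooth news impact curves that includes the square. The correction may be any measurable function. We obtain the smallest attainable quasi-likelihood error, with its exact constant, when d → ∞ and dτ → 0. If that constant is positive, it can be lowered only with d at least of order 1/τ, and it can be brought to zero if and only if dτ → ∞. In particular, no function of o(1/τ) lags and GARCH filters improves to first order on the best uncorrected GARCH(1,1).

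**Key Words:** Conditional Variance, Lower Bound, News Impact Curve, Semiparametric Models

**JEL Classifications:** C14, C22, C58.

## 1 Introduction

A misspecified volatility model can be repaired inside its recursion or after it. Engle and Ng (1993), Linton and Mammen (2005), and Deng et al. (2026) take the first route and estimate how each return enters the variance. Mishra, Su and Ullah (2010, MSU hereafter) take the second. They keep a fitted GARCH or GJR variance and multiply it by a nonparametric function of the last return and the last fitted variance. Their consistency result rests on their Assumption A0, under which finitely many such variables summarize the past. They apply the method to stochastic volatility data, and they interpret its second stage as recovering asymmetry that the first stage omits.

This paper asks how far the second route can go. We allow a perfect smoother, unlimited data, arbitrary filter weights, and a growing number of conditioning variables.

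The closest earlier work is the continuous record theory of Nelson and Foster (1994). They compute the limiting error of smooth ARCH recursions and find the best one. The constants that appear below for an uncorrected GARCH and for the optimal filter are theirs. Livieri and Palmari (2026) study when such local constants describe the stationary risk of score-type recursions. For additive noise, Kushner and Runggaldier (1987) show near optimality of the limiting filter against fixed continuous processors of the integrated observations, while Goggin (1992) and Banerjee and Gurvich (2025) show that it is optimal to apply the score first.

These results do not bound the risk of arbitrary functions of a growing set of filters. Weak convergence cannot do so, because a measurable function may read information from the fine digits of its arguments. To our knowledge no such bound has been published.

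We obtain three results for a model in which the memory of a good filter is of order 1/τ. First, we give the exact first-order error of the best correction when 1 ≪ d ≪ 1/τ. The second stage can adapt the memory and the mix of the given news impact curves to the level of volatility, but it cannot create a new curve. Second, the threshold 1/τ is sharp. Whenever a curve is missing, Assumption A0 holds to first order for some choice of variables if and only if dτ → ∞. Third, with a GARCH first stage and d = o(1/τ), the correction removes a vanishing fraction of the error caused by omitted leverage or fat tails.

The proof builds on the variational formula for the Fisher information of a marginal (Ball et al., 2003; Artstein et al., 2004). Johnson and Barron (2004) and Johnson (2020) give related bounds for a single sum. Our main new tool is Lemma A.3, which lets this method handle any o(N) filters of several nonlinear curves of N observations.

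Section 2 states the results, Section 3 evaluates them in two examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 The Limits of the Combined Estimator

### 2.1 The Model and the Conditioning Variables

Consider the stationary process

$$y_t=e^{h_t/2}v_t,\qquad h_{t+1}=\phi h_t+\tau\eta_t,\qquad \phi=(1-\tau^2/s^2)^{1/2},\tag{2.1}$$

where $\eta_t$ is standard normal. Thus $h_t\sim N(0,s^2)$. We fix $s$ and let $\tau\to0$. The target is $\sigma_t^2=E(y_t^2|\mathcal F_{t-1})$, where $\mathcal F_{t-1}$ is generated by past returns. Fix a vector $\Phi=(\Phi_1,\dots,\Phi_k)^\top$ of news impact curves.

**Definition (Design of size d)** *A filter is a variable $b_0+\sum_{j\ge1}b_j^\top\Phi(y_{t-j})$ with $\sum_j|b_j|<\infty$. A design of size $d\ge1$ is a vector $X_t$ with at most $d$ coordinates, each of which is a filter or a lagged return.*

For a positive forecast $G$, define

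$$\mathcal E(G)=E\{\sigma_t^2/G-1-\log(\sigma_t^2/G)\},\qquad \mathcal E_d=\inf\mathcal E(G(X_t)).\tag{2.2}$$

The infimum is over all designs of size $d$ and all positive measurable functions $G$. Both may depend on τ and on the true model.

**Remark 1.** Up to an additive constant, $\mathcal E$ is the population Gaussian quasi-likelihood criterion. The SPARCH, SPGARCH and SPGJR variances of MSU are functions of designs of size two. For the first two, $\Phi(y)=y^2$. For the third, $\Phi(y)=(y^2,y^21(y\le0))^\top$.

**Assumptions**

**A1.** The pairs $(v_t,\eta_t)$ are i.i.d. with a positive $C^1$ density $p$ on $\mathbb R^2$ that does not depend on τ. Moreover $\eta\sim N(0,1)$, $Ev=0$, $Ev^2=1$, and $E|v|^{4+\epsilon}<\infty$ for some $\epsilon>0$. The score $\ell=-\frac12(1+v\,\partial_v\log p)$ is square integrable.

**A2.** Φ does not depend on τ. It is locally Lipschitz, and outside a finite set it is $C^2$ with $|\Phi'(y)|\le C(1+|y|)$. The functions $1,\Phi_1,\dots,\Phi_k$ are linearly independent, and $\Phi_1(y)=y^2$.

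Assumption A1 allows leverage through dependence between $v$ and η. Assumption A2 allows the curves $y$ and $|y|$, the GJR curve of Glosten et al. (1993), and the linear splines of Engle and Ng (1993).

### 2.2 The Efficiency Constants

Let $\|\cdot\|$ denote the $L^2$ norm. Integration by parts with a cutoff gives

$$E(\ell|\eta)=0,\qquad E\{f(v)\ell\}=\tfrac12E\{vf'(v)\}\tag{2.3}$$

for locally Lipschitz $f$ with $|f'(v)|\le C(1+|v|)$.

Let $\mathcal D_x$ be the span of the centered variables $\Phi_l(e^{x/2}v)-E\Phi_l(e^{x/2}v)$, $l\le k$, and let $\Pi_x$ be the orthogonal projection onto it. Since η is not a function of $v$, we have $\|\Pi_x\eta\|<1$. Since $E\{(v^2-1)\ell\}=1$, we have $\|\Pi_x\ell\|\ge1/\mathrm{sd}(v^2)$. Hence there is a unique $P_x>0$ such that

$$\zeta_x:=\Pi_x(\eta+P_x\ell)\quad\text{has norm one.}\tag{2.4}$$

Put $\kappa_x=E(\zeta_x\ell)$. Taking the inner product of (2.4) with $\zeta_x$ gives

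$$1-E(\zeta_x\eta)=P_x\kappa_x,\qquad\|\eta-\zeta_x\|^2=2P_x\kappa_x.\tag{2.5}$$

In particular $\kappa_x>0$. These quantities are continuous in $x$, and $P_x\le2\,\mathrm{sd}(v^2)$.

Define $P_*,\zeta_*,\kappa_*$ in the same way, projecting onto all centered square integrable functions of $v$. Then $\|\Pi_x(\eta+P_*\ell)\|=\|\Pi_x\zeta_*\|\le1$. Therefore $P_x\ge P_*$, with equality if and only if $\zeta_*\in\mathcal D_x$. Set

$$\bar P=EP_h\ \text{ for }h\sim N(0,s^2),\qquad\Delta=\tfrac12(\bar P-P_*).$$

### 2.3 Asymptotic Theory for General News Impact Curves

The size $d$ may depend on τ. Our main result is the following lower bound.

**Theorem 2.1** *Under Assumptions A1-A2, if $d\tau\to0$, then $\liminf\mathcal E_d/\tau\ge\Delta$.*

The next theorem shows that neither the constant nor the range of $d$ can be improved.

**Theorem 2.2** *Under Assumptions A1-A2, if $d\to\infty$ and $d\tau\to\lambda\in[0,\infty]$, then*

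$$\limsup\mathcal E_d/\tau\le e^{-2\kappa_*\lambda}\Delta .$$

*In particular, $\mathcal E_d/\tau\to\Delta$ when $\lambda=0$. If $\mathcal D_x$ does not depend on $x$, the condition $d\to\infty$ may be replaced by $d\ge k+1$.*

Assumption A0 of MSU, imposed on a design of size $d$, implies $\mathcal E_d=0$. Even its first-order version requires far more variables than the memory length.

**Theorem 2.3** *Under Assumptions A1-A2, suppose $\Delta>0$. Then $\mathcal E_d=o(\tau)$ if and only if $d\tau\to\infty$.*

**Remark 2.** The proofs of the lower bounds condition on the remote past. They therefore also cover a design and a function $G$ fitted on an independent sample, or on data ending $m$ periods before $t$ with $m\tau\to\infty$. No choice of bandwidth, link function or sample size avoids the bounds.

**Remark 3.** Counting variables cannot prove Theorem 2.1. If a curve takes finitely many values, one filter with fast geometric weights records its entire history. The regularity in Assumption A2 is what limits this kind of coding.

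### 2.4 Asymptotic Theory for GARCH and GJR First Stages

For either choice of Φ in Remark 1, $\mathcal D_x$ does not depend on $x$, and we drop the subscript. By (2.3), $\zeta=\kappa\{q(v)-1\}$, where

$$q(y)=y^2\{c_+1(y>0)+c_-1(y\le0)\},\qquad Eq(v)=1.\tag{2.6}$$

In the GARCH case, $c_\pm=1$, $\kappa=1/\mathrm{sd}(v^2)$ and $P=\mathrm{sd}(v^2)\{1-\mathrm{corr}(v^2,\eta)\}$.

**Corollary 2.4** *Let Assumption A1 hold and let Φ be as in Remark 1. In the GJR case suppose $c_\pm>0$. Then the uncorrected recursion*

$$\sigma_{p,t}^2=\kappa\tau^2+(1-\kappa\tau)\sigma_{p,t-1}^2+\kappa\tau\,q(y_{t-1})\tag{2.7}$$

*satisfies $\mathcal E(\sigma_{p,t}^2)=\tau\Delta+o(\tau)$. Consequently, if $\Delta>0$ and $d\tau\to0$, then*

$$\mathcal E_d/\mathcal E(\sigma_{p,t}^2)\to1 .$$

A pseudo-true parameter minimizes $\mathcal E$. The conclusion therefore holds for the pseudo-true first stage whenever its parameter set contains (2.7).

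## 3 Examples

### 3.1 Leverage

Let $(v,\eta)$ be standard bivariate normal with correlation ρ, where $0<|\rho|<1$. Then $E(\ell|v)=(v^2-1)/2$ and $E(\eta|v)=\rho v$. The GJR space has the orthogonal basis $v^2-1$, $v|v|$. Solving (2.4) gives the following constants.

| Curves | $P$ | Value at $\rho=-0.7$ |
|---|---|---|
| $y^2$ | $\sqrt2$ | 1.414 |
| $y^2,\ y^21(y\le0)$ | $\sqrt{2\{1-8\rho^2/(3\pi)\}}$ | 1.081 |
| $y^2,\ y$ | $P_*=\sqrt{2(1-\rho^2)}$ | 1.010 |

SPGARCH thus removes a vanishing fraction of the error due to leverage, even if it is given $o(1/\tau)$ further lags and GARCH filters. The same holds for SPGJR relative to GJR when $\rho^2<9\pi/40$, which is the condition $c_\pm>0$.

By contrast, Theorem 2.2 shows that three filters remove the whole first-order error once the curve $y$ is available. In this model the second stage should condition on a moving average of returns in place of the last return.

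### 3.2 Fat Tails

Let $v$ be a standardized Student variable with $\nu>4$ degrees of freedom, independent of η. For both GARCH and GJR,

$$P=\sqrt{2(\nu-1)/(\nu-4)},\qquad P_*=\sqrt{2(\nu+3)/\nu}.$$

At $\nu=5$ these equal 2.83 and 1.79.

Here no finite list of curves closes the gap. We have $\zeta_*=P_*\ell$, so $\zeta_*\in\mathcal D_x$ requires $1/\{(\nu-2)e^x+y^2\}$ to lie in the span of $1,\Phi_1,\dots,\Phi_k$. These rational functions have distinct poles for distinct $x$, so this can happen for only finitely many $x$. Hence $\Delta>0$ for every Φ satisfying Assumption A2, and an error of $o(\tau)$ always requires $d\tau\to\infty$.

## 4 Conclusion

Under persistent stochastic volatility, a correction based on $o(1/\tau)$ lags and filters is limited by the news impact curves it is given, and we have found that limit exactly. The results are first order in τ and do not rule out gains at a fixed τ. They do not cover EGARCH or score-driven first stages, which feed standardized returns back into the recursion, or data generated by a GARCH-type model. When $d\tau\to\lambda\in(0,\infty)$ and $\Delta>0$, all limit points of $\mathcal E_d/\tau$ lie strictly between 0 and Δ. The exact constant in that regime remains open.

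## Appendix

We write $|\cdot|$ for the Euclidean or Frobenius norm and $C$ for a generic constant. Let $Q(u)=e^{-u}-1+u$ and $\mathcal R(G)=EQ(\log G-h_t)$. Since $\sigma_t^2=E(e^{h_t}|\mathcal F_{t-1})$,

$$\mathcal R(G)=\mathcal R_*+\mathcal E(G),\qquad\text{where }\mathcal R_*=\mathcal R(\sigma_t^2).$$

Put $\mathcal R_d=\mathcal R_*+\mathcal E_d$. Appendix A proves

$$\liminf2\mathcal R_*/\tau\ge P_*,\qquad\liminf2\mathcal R_d/\tau\ge\bar P\ \text{ if }d\tau\to0.\tag{L}$$

Independently, Appendix B proves that, under the conditions of Theorem 2.2,

$$\limsup2\mathcal R_d/\tau\le P_*+e^{-2\kappa_*\lambda}(\bar P-P_*).\tag{U}$$

Taking $\lambda=\infty$ shows that $2\mathcal R_*/\tau\to P_*$. Theorems 2.1 and 2.2 follow by subtraction.

## A Proof of Theorem 2.1

Fix an integer $T$, let $N=\lfloor T/\tau\rfloor$, and take $t=N$. Condition on all pairs $(v_j,\eta_j)$ with $j<0$, and let $h_0=x$. A design is then a function of

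$$X=\Big(\sum_{j=0}^{N-1}B_j\Phi(y_j),\ (y_j)_{j\in\mathcal L}\Big),$$

where each $B_j$ is a $d\times k$ matrix and $\mathcal L$ has at most $d$ elements. Let $r_\tau(x,T)$ be the infimum of $EQ(g(X)-h_N)$ over such $X$ and measurable $g$. Put

$$\underline r(x)=\liminf_{T\to\infty}\liminf_{\tau\to0}2r_\tau(x,T)/\tau .$$

Define $\underline r^*(x)$ in the same way with $X=(y_0,\dots,y_{N-1})$.

The law of $h_0$ does not depend on τ or $T$. Apply Fatou's lemma twice to the conditional risks of nearly optimal forecasts. To prove (L), it then suffices to show that $\underline r(x)\ge P_x$ and $\underline r^*(x)\ge P_*$ for each $x$.

Write $f^j=f(v_j,\eta_j)$ and $\boldsymbol\eta=(\eta_0,\dots,\eta_{N-1})$. All $o(\cdot)$ terms are for fixed $x$ and $T$, uniformly over designs. For $\chi,\gamma\in C_c^1(\mathbb R^2)$ define

$$\psi_0=-\partial_v(\chi p)/p,\qquad\psi_1=-\partial_\eta(\gamma p)/p.\tag{A.1}$$

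These functions are bounded. They satisfy $E(\psi_0|\eta)=0$, $E(\psi_1|v)=0$ and $E(\psi_1\eta)=E\gamma$.

A function orthogonal to every $\psi_0$ has zero distributional derivative in $v$, and likewise for $\psi_1$ and η. Hence the sums $\psi_0+\psi_1$ are dense among centered functions in $L^2(p)$, and the $\psi_1$ are dense in $\{f:E(f|v)=0\}$. An approximation from a dense subspace can be chosen to match finitely many continuous linear functionals exactly.

Drop the subscript $x$ and set $\psi=\eta-\zeta+P\ell$. By (2.3)-(2.5), $\psi\perp\mathcal D_x$ and $E(\psi\eta)=P\kappa$. We can therefore choose $\psi_0+\psi_1$ arbitrarily close to ψ with $\psi_0\perp\mathcal D_x$ and $E\gamma=P\kappa$.

Let $b_j=e^{-\kappa\tau(N-j)}$. Since $d/N\to0$, Lemma A.2 below, with $J=\{0,\dots,N-1\}$, supplies $Z$ such that

$$E(Z|X,\boldsymbol\eta)=0,\qquad \Big\|Z-\sum_j b_j\psi_0^j\Big\|=o(\sqrt N).$$

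Lemma A.1 then applies with $V=\|\psi_0+\psi_1-P\ell\|/\sqrt{2\kappa}$. By (2.5), $V$ can be made arbitrarily close to $\sqrt P$. Letting $T\to\infty$ gives $\underline r(x)\ge P$.

For $\underline r^*$, the function $\eta-\zeta_*+P_*\ell$ has conditional mean zero given $v$. We approximate it by $\psi_1$ alone and repeat the argument with $Z=0$. ∎

The first lemma is an inequality of van Trees type (Gill and Levit, 1995).

**Lemma A.1** *Let $P,\kappa>0$, $E\gamma=P\kappa$ and $b_j=e^{-\kappa\tau(N-j)}$. Suppose that for each $X$ under consideration there is $Z$ with $E(Z|X,\boldsymbol\eta)=0$ and*

$$\sqrt\tau\,\Big\|\sum_jb_j(\psi_1-P\ell)^j+Z\Big\|\le V+o(1).$$

*Then*

$$\liminf_{\tau\to0}\frac{2r_\tau(x,T)}\tau\ge\left\{\frac{P(1-e^{-\kappa T})}{V+P\|\ell\|\sqrt T e^{-\kappa T}}\right\}^2.$$

**Proof.** Set $\dot h_j=\tau\sum_{i<j}\phi^{j-1-i}b_i\gamma^i$ and

$$\mathcal V=\sum_j\big(b_j\gamma^j\partial_{\eta_j}-\tfrac12\dot h_jv_j\partial_{v_j}\big).$$

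Then $\mathcal Vh_j=\dot h_j$ and $\mathcal Vy_j=0$. Let $\Gamma(u)=a\tanh(u/a)$ with $a>0$, and let $e=h_N-g(y_0,\dots,y_{N-1})$. Since $\dot h_j$ does not involve $v_j$, integration by parts gives

$$E\{\Gamma'(e)\dot h_N\}=E\Big\{\Gamma(e)\sum_j(b_j\psi_1^j-\dot h_j\ell^j)\Big\}\tag{A.2}$$

for $g\in C_c^1$. Approximation in probability extends (A.2) to every measurable $g$. If $g$ is a function of $X$, then $e$ is a function of $(X,\boldsymbol\eta)$, so we may add $Z$ to the sum in (A.2).

Uniformly in $j\le N$, the variable $\dot h_j$ is bounded, has variance $O(\tau)$, and has mean $P(b_j-e^{-\kappa T})+o(1)$. The martingale $\sum_j(Pb_j-\dot h_j)\ell^j$ therefore has norm at most $\sqrt N\|\ell\|\{Pe^{-\kappa T}+o(1)\}$. By Cauchy-Schwarz, the right side of (A.2) is at most

$$\tau^{-1/2}\|\Gamma(e)\|\{V+P\|\ell\|\sqrt Te^{-\kappa T}+o(1)\}.$$

We need only consider sequences with $EQ(-e)=O(\tau)$. Along them $e\to0$ in probability, so the left side of (A.2) tends to $P(1-e^{-\kappa T})$. Finally, $2Q(-u)\ge e^{-a}\Gamma(u)^2$ for all $u$. Let $a\downarrow0$. ∎

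The second lemma says that a sum of terms orthogonal to the curves is almost invisible to a small design. Let $\vartheta(u)=\{u\log(e/u)\}^{1/2}$ for $0<u\le1$.

**Lemma A.2** *Let $\psi_0$ be as in (A.1), with $\psi_0\perp\mathcal D_x$. Let $J\subset\{0,\dots,N-1\}$ have $n\ge d$ elements, and let $|b_j|\le1$. For every design there are a variable $Z$ with $E(Z|X,\boldsymbol\eta)=0$ and numbers $\bar w_j\in[0,1]$ such that:*

*(a) $\sum_J(1-\bar w_j)\le Cn\vartheta(d/n)$ and $\|Z-\sum_Jb_j\psi_0^j\|^2\le Cn\vartheta(d/n)+o(N)$;*

*(b) for each fixed $f\in L^2(p)$ and all $|a_j|\le1$,*

$$E\Big(Z\sum_{j<N}a_jf^j\Big)=E(\psi_0f)\sum_Ja_jb_j\bar w_j+o(N).$$

*The constant $C$ does not depend on $T$, τ, $d$, $J$ or the design.*

**Proof.** We move most of the $v_j$ in the direction χ. We use the others to cancel the resulting change in $X$.

*Step 1: labels.* Let $z(h,v)=\partial_v\Phi(e^{h/2}v)$. By Assumption A2 there are points $\bar v_1,\dots,\bar v_k$ such that $z$ is $C^1$ near each $(x,\bar v_m)$ and the vectors $z(x,\bar v_m)$ form a basis. Otherwise a nontrivial combination of the curves would be constant. After a linear change of Φ and the $B_j$, we may assume $z(x,\bar v_m)=e_m$, the $m$th unit vector.

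Let $K=K(k)$ be the constant of Lemma A.3. Choose $\delta>0$ so that, for $|h-x|\le\delta$ and $|v-\bar v_m|\le2\delta$, the function $z$ is $C^1$ and

$$|z(h,v)-e_m|\le\tfrac12K^{-1/2}.\tag{A.3}$$

Let $f_m$ be the density proportional to $\cos^4\{(v-\bar v_m)/\delta\}$ on $|v-\bar v_m|<\pi\delta/2$. Define

$$\pi_m=\alpha f_m(v)1(0\le\eta\le1)/p(v,\eta),\qquad\pi_0=1-\sum_{m=1}^k\pi_m,$$

with $\alpha>0$ so small that $\pi_0\ge1/2$.

As in the splitting method of Nummelin (1978), give each index an independent label $L_j$, equal to $m$ with conditional probability $\pi_m^j$. The labels are i.i.d., and $\Pr(L_j=m)=\alpha$ for $m\ge1$. Given the labels and $\boldsymbol\eta$, the $v_j$ are independent, with density $f_m$ when $L_j=m\ge1$.

Apply Lemma A.3 to the indices in $J\setminus\mathcal L$, and set $w_j=0$ elsewhere. Then $E\sum_J(1-w_j)\le Cn\vartheta(d/n)$. The first claim in (a) follows with $\bar w_j=E(w_j|L_j=0)$.

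Let $\mathcal C=\{j:L_j\ge1\}$. Given the labels, change coordinates so that the left side of (A.8) is the identity on its range. This range contains the columns of every $B_j$ with $w_j>0$, and we work inside it. Thus

$$\sum_{\mathcal C}w_jB_jB_j^\top+\alpha\sum_{L_j=0}w_jB_jB_j^\top=I.\tag{A.4}$$

Let $\Omega=\{\max_{j<N}|h_j-x|\le\tau^{1/4}\}$. This event depends only on $\boldsymbol\eta$, and $\Pr(\Omega)\to1$ by a Gaussian union bound. Put $\xi_j=B_jz(h_j,v_j)$. For small τ, (A.3), (A.8) and the triangle inequality give

$$I/(4K)\preceq A:=\sum_{\mathcal C}w_i\xi_i\xi_i^\top\preceq CI\quad\text{on }\Omega.\tag{A.5}$$

*Step 2: the displacement.* With sums over $j\in J$ such that $L_j=0$, define

$$S'=\sum b_j(\psi_0/\pi_0)^j,\qquad S''=\sum w_jb_j(\psi_0/\pi_0)^j,$$

$$D=\sum w_jb_j\xi_j(\chi/\pi_0)^j\,1(|h_j-x|\le\tau^{1/4}).$$

Averaging $S'$ over the labels gives $\sum_Jb_j\psi_0^j$. Given the labels and $\boldsymbol\eta$, the terms of $S'$ are independent, bounded and centered. Hence

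$$\|S'-S''\|^2\le Cn\vartheta(d/n),\qquad\|1_{\Omega^c}S''\|^2=o(N).\tag{A.6}$$

For fixed $h$, integration by parts gives

$$E\{z(h,v)\chi/\pi_0\mid L=0\}=E\{\Phi(e^{h/2}v)\psi_0\}/(1-k\alpha).$$

This is continuous in $h$, and it vanishes at $h=x$ because $\psi_0\perp\mathcal D_x$.

Condition on the labels and on the pairs indexed by $\mathcal C$. Since $h_j$ depends only on earlier pairs, $D=D_1+D_2$, where $D_1$ is a martingale sum and $D_2=\sum w_jB_j\mu_j$ with $\max_j|\mu_j|=o(1)$ nonrandomly. By (A.4),

$$E|D_1|^2\le CE\sum w_j|B_j|^2\le Cd,\qquad|D_2|^2\le\alpha^{-1}\sum|\mu_j|^2=o(N).\tag{A.7}$$

*Step 3: cancellation.* In this step condition on the labels, on $\boldsymbol\eta\in\Omega$, and on the $v_j$ with $j\notin\mathcal C$. This fixes $D$. For $i\in\mathcal C$, write $\partial_i=\partial_{v_i}$ and $\varrho_i=-(\log f_{L_i})'(v_i)$. Set

$$u=A^{-1}D,\qquad W_i=w_i\xi_i^\top u,\qquad\Theta=\sum_{\mathcal C}(\varrho_iW_i-\partial_iW_i).$$

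Then $\sum_{\mathcal C}W_i\xi_i=D$. By (A.5), $|u|^2+|W|^2\le C|D|^2$.

We have $\partial_lu=-A^{-1}(\partial_lA)u$, and $w_lB_lB_l^\top\preceq I$ by (A.4). Hence $|\partial_lu|^2\le Cw_l|B_l^\top u|^2$, and the same bound holds for $|\partial_lW|^2$. Summing over $l$ and using (A.4) gives $\sum_l|\partial_lW|^2\le C|D|^2$.

Since $\varrho_i'=4\delta^{-2}+\varrho_i^2/4$, the identity $E(\varrho_i^2W_i^2)=E\,\partial_i(\varrho_iW_i^2)$ yields

$$E(\varrho_i^2W_i^2)\le8E\{\delta^{-2}W_i^2+(\partial_iW_i)^2\}.$$

For $i\ne l$, two integrations by parts show that the $(i,l)$ cross term in $E\Theta^2$ equals $E(\partial_lW_i\,\partial_iW_l)$. So the conditional second moment of Θ is at most $C|D|^2$. By (A.7), unconditionally,

$$\|1_\Omega\Theta\|^2\le Cd+o(N).$$

*Step 4: proof of (a).* Condition on the labels and on $\boldsymbol\eta\in\Omega$. Let $F\in C_c^1$, and let $\nabla F$ denote its gradient in the filter coordinates. Since $w_j=0$ on $\mathcal L$, integration by parts gives

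$$E\{F(X)S''\}=E\{\nabla F(X)^\top D\}=E\Big\{\nabla F(X)^\top\sum_{\mathcal C}W_i\xi_i\Big\}=E\{F(X)\Theta\}.$$

Let $Z$ be the conditional expectation of $1_\Omega(S''-\Theta)$ given all the pairs $(v_j,\eta_j)$. The last display shows that $E(Z|X,\boldsymbol\eta)=0$. By Jensen's inequality,

$$\Big\|Z-\sum_Jb_j\psi_0^j\Big\|\le\|S'-S''\|+\|1_{\Omega^c}S''\|+\|1_\Omega\Theta\|.$$

Since $d\le n\vartheta(d/n)$, this proves (a).

*Step 5: proof of (b).* We have $EZ=0$ and $\|Z\|=O(\sqrt N)$. We may therefore take $f$ centered and $C^1$ with bounded derivatives. By conditional independence, $E(S''\sum a_jf^j)$ is exactly the main term in (b). By (A.6), inserting $1_\Omega$ changes it by $o(N)$.

The remaining term is

$$E\Big(1_\Omega\Theta\sum a_jf^j\Big)=E(1_\Omega\,D^\top A^{-1}\Xi),\qquad\Xi=\sum_{\mathcal C}w_ia_i(\partial_vf)^i\xi_i .$$

Replace each $h_i$ by $x$ in $A^{-1}\Xi$, and call the result $\bar u$. By (A.3)-(A.5), $|\bar u|\le C\sqrt N$ everywhere, and $|A^{-1}\Xi-\bar u|=o(\sqrt N)$ on Ω. Since $E|D|^2=O(N)$, the term equals $E(D^\top\bar u)+o(N)$.

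The vector $\bar u$ depends only on the labels and the pairs in $\mathcal C$. Hence $E(D_1^\top\bar u)=0$, while $D_2^\top\bar u=o(N)$ by (A.7). ∎

It remains to construct the weights. Randomly chosen columns need not span the same space as all the columns, so some indices must be downweighted. Cohen et al. (2015) downweight rows to control leverage scores. Here the same weights must appear on both sides of a matrix inequality. We obtain them by duality and Gaussian rounding, the latter in the spirit of Goemans and Williamson (1995).

**Lemma A.3** *For each $k$ there is $K\ge1$ with the following property. Let $1\le d\le n$, and let $B_j$ be at most $n$ matrices of size $d\times k$, with columns $\beta_{jm}$. Let $L_j\in\{0,\dots,k\}$ be i.i.d. with $\Pr(L_j=m)=\alpha>0$ for $m\ge1$. Put $c_j=1$ if $L_j\ge1$ and $c_j=\alpha$ otherwise. Then there are weights $w_j\in[0,1]$, depending on the labels, such that*

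$$\sum_jc_jw_jB_jB_j^\top\preceq K\sum_{L_j\ge1}w_j\beta_{jL_j}\beta_{jL_j}^\top\tag{A.8}$$

*and $E\sum_j(1-w_j)\le C_k\alpha^{-1}n\vartheta(d/n)$.*

**Proof.** Choose $w$ to minimize $\sum c_j(1-w_j)$ subject to (A.8). The feasible set is compact and contains zero.

For a matrix $Y\succeq0$, put $q_{jm}=\beta_{jm}^\top Y\beta_{jm}$, $q_{j0}=0$, $q_j=\sum_mq_{jm}$ and $\bar q_j=\min(1,q_j)$. The Lagrangian is affine in each of $w$ and $Y$, and the cube of weights is compact. By the minimax theorem (Sion, 1958), the minimum equals

$$\sup_{Y\succeq0}\sum_j\min\{c_j,\ c_jq_j-Kq_{jL_j}\}.\tag{A.9}$$

For $g\in\mathbb R^d$, let $I_{jm}(g)=1$ if $m$ is the first index maximizing $|\beta_{jm}^\top g|$ and this maximum exceeds one. Let $I_{jm}(g)=0$ otherwise. These indicators are determined by the signs of at most $H=2k^2n$ affine functions of $g$. They therefore take at most $\sum_{i\le d}2^i\binom Hi\le(2eH/d)^d$ joint values. Define

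$$\Upsilon=\max_g\sum_j\sum_{m\ge1}I_{jm}(g)\Big\{\frac{\alpha c_j}{Ec_j}-1(L_j=m)\Big\}.$$

For fixed $g$, the inner sums are independent, centered and bounded by one. Hoeffding's maximal inequality gives $E\Upsilon\le C_kn\vartheta(d/n)$.

Fix the labels and $Y$. Draw $g=g_0/\sqrt U$, where $g_0\sim N(0,Y)$ and $U$ is independent and uniform on $(0,1)$. Let $p_{jm}=EI_{jm}(g)$. Some $m^*$ has $q_{jm^*}\ge q_j/k$, so

$$p_{jm}\le\min(1,q_{jm}),\qquad\sum_mp_{jm}=E\min\{1,\max_m(\beta_{jm}^\top g_0)^2\}\ge\frac{\bar q_j}{4k}.$$

Also $\alpha/Ec_j\ge1/(2k)$. Averaging over $g$ in the definition of Υ therefore gives

$$\sum_{L_j\ge1}p_{jL_j}\ge\frac1{8k^2}\sum_jc_j\bar q_j-\Upsilon.\tag{A.10}$$

Let $\theta=(32k^3)^{-3}$. We claim that $q_{jm}<\theta q_j$ implies $p_{jm}\le\bar q_j/(16k^2)$. This is immediate when $q_j\le1$. When $q_j>1$, take $a=\theta^{1/3}\sqrt{q_j}$. Chebyshev's inequality and the bound on the normal density give

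$$p_{jm}\le\Pr(|\beta_{jm}^\top g_0|>a)+\Pr(|\beta_{jm^*}^\top g_0|\le a)\le2k\theta^{1/3}=\frac1{16k^2}.$$

Let $\mathcal G=\{j:L_j\ge1,\ q_{jL_j}\ge\theta q_j\}$. The claim and (A.10) yield

$$\sum_jc_j\bar q_j\le16k^2\Big(\sum_{\mathcal G}\bar q_j+\Upsilon\Big).$$

Take $K=16k^2/\theta$. Every term of (A.9) is at most $c_j\bar q_j$, and a term with $j\in\mathcal G$ is at most $(1-16k^2)\bar q_j$. Hence (A.9) is at most $16k^2\Upsilon$. Since $c_j\ge\alpha$, the lemma follows. ∎

## B Proof of Theorem 2.2 and Corollary 2.4

Let $\tilde h$ be the logarithm of (2.7) with $\kappa=1$ and $q(y)=y^2$. By Lemma B.1 below, $(\tilde h-h_t)^2/\tau$ and $Q(\tilde h-h_t)/\tau$ are uniformly integrable. We improve this pilot in one step.

Fix $T$ and $R$. Put $N=\lfloor T/\tau\rfloor$ and $\bar h=h_{t-N}$. Take finitely many triples $(f_a,w_a,c_a)$, where $f_a$ is locally Lipschitz with $|f_a'(y)|\le C(1+|y|)$, $w_a$ is bounded and piecewise continuous on $[0,T]$, and $c_a$ is continuous. Let $\mu_a(x)=Ef_a(e^{x/2}v)$, and define

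$$M=\tau\sum_ac_a(\tilde h)\sum_{i=1}^Nw_a(i\tau)\{f_a(y_{t-i})-\mu_a(\tilde h)\},$$

$$\theta_x(u,v)=\sum_ac_a(x)w_a(u)\{f_a(e^{x/2}v)-\mu_a(x)\},\qquad\Lambda_x(u)=\int_u^TE\{\theta_x(u',v)\ell\}\,du'.$$

Suppose that $\Lambda_x(0)=1$ for $|x|\le R$.

Split each brace in $M$ into $f_a(y_{t-i})-\mu_a(h_{t-i})$ and $\mu_a(h_{t-i})-\mu_a(\tilde h)$. The first part is a martingale difference. Replacing $h_{t-i}$ by $\bar h$ changes it by a martingale difference of norm $O(\sqrt\tau)$, and so changes $M$ by $O_p(\tau)$.

For the second part, (2.3) shows that $\mu_a'(x)=E\{f_a(e^{x/2}v)\ell\}$, which is continuous. Also,

$$h_{t-i}-h_t=-\tau\sum_{l=1}^i\eta_{t-l}+(1-\phi)\sum_{l=1}^ih_{t-l}.\tag{B.1}$$

Uniformly in $i\le N$, the two terms on the right are $O_p(\sqrt\tau)$ and $O_p(\tau)$. Linearizing $\mu_a$ and replacing $c_a(\tilde h)$ by $c_a(\bar h)$, we obtain on $\{|\bar h|\le R\}$

$$\frac{\tilde h+M-h_t}{\sqrt\tau}=S+o_p(1),\qquad S=\sqrt\tau\sum_{i=1}^N\{\theta_{\bar h}(i\tau,v_{t-i})-\Lambda_{\bar h}(i\tau)\eta_{t-i}\}.$$

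Uniformly in $|x|\le R$,

$$E(S^2|\bar h=x)\to\mathcal W(x):=\int_0^T\|\theta_x(u,v)-\Lambda_x(u)\eta\|^2du .$$

Clip $M$ at $\pm H\sqrt\tau$, and let $\hat h$ be $\tilde h$ plus the clipped value if $|\tilde h|\le R$. Otherwise let $\hat h=\tilde h$. Write $e=(\tilde h-h_t)/\sqrt\tau$. Up to a term that vanishes in $L^2$, $(\hat h-h_t)/\sqrt\tau$ equals $e$ when $|\bar h|>R$. When $|\bar h|\le R$, it lies between $e$ and $S$, and it equals $S$ if $|S-e|\le H$. Hence

$$\limsup\frac{E(\hat h-h_t)^2}\tau\le E\{\mathcal W(h);|h|\le R\}+\limsup E\{e^2;\ |\bar h|>R\text{ or }|S-e|>H\}.\tag{B.2}$$

By uniform integrability, the last term is small when $R$ is large and then $H$ is large. Since $Q(u+c)\le C\{Q(u)+c^2\}$ for $|c|\le1$, uniform integrability also gives $2\mathcal R(e^{\hat h})=E(\hat h-h_t)^2+o(\tau)$.

We now choose θ. Let $\lambda'=0$ if $\lambda=0$, and otherwise take $0<\lambda'<\lambda$. The ideal choice, with $T=\infty$, is

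$$\theta_x(u,\cdot)=\begin{cases}e^{-\kappa_*u}\zeta_*,&u\le\lambda',\\ e^{-\kappa_*\lambda'-\kappa_x(u-\lambda')}\zeta_x,&u>\lambda'.\end{cases}$$

For this choice $\Lambda_x(u)$ is the exponential factor shown, and (2.5) gives

$$\mathcal W(x)=P_*+e^{-2\kappa_*\lambda'}(P_x-P_*).$$

The following steps put θ in the required form, with an arbitrarily small change in $\mathcal W$ uniformly on $[-R,R]$.

1. Truncate at a large $T$.
2. On $(\lambda',T]$, replace the exponential by a step function of $u$ whose heights are continuous in $x$. The coefficients of $\zeta_x$ in the centered curves are continuous, so this part uses a fixed number of filters.
3. On $[0,\lambda']$, approximate $\zeta_*$ in $L^2$ by $f-Ef$ with $f\in C_c^\infty$. Use the curves $f(e^{-x_a/2}y)$, where $x_a$ runs through a fine grid, and let the $c_a$ be a continuous partition of unity. This part is a function of $\lfloor\lambda'/\tau\rfloor$ lags and the pilot.
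4. Divide by the resulting $\Lambda_x(0)$, which is uniformly close to one.

The design has size $\lambda'/\tau+O(1)$, which is at most $d$ for small τ. Thus (B.2) proves (U) on letting $\lambda'$ approach λ.

If $\lambda=0$ and $\mathcal D_x$ does not depend on $x$, then $\kappa_x$ is constant and no step function is needed. The pilot and $k$ filters then suffice.

Finally, Corollary 2.4 follows from Theorem 2.1, (2.5) and the next lemma. ∎

**Lemma B.1** *Let $\kappa>0$, and let $q$ satisfy (2.6) with $c_\pm>0$. Put $U=\sigma_{p,t}^2e^{-h_t}$, where $\sigma_{p,t}^2$ is the stationary solution of (2.7). Then $(\log U)^2/\tau$ and $Q(\log U)/\tau$ are uniformly integrable for small τ, and*

$$2\mathcal R(\sigma_{p,t}^2)/\tau\to\|\kappa\{q(v)-1\}-\eta\|^2/(2\kappa).$$

**Proof.** Let $\omega_i=\kappa\tau(1-\kappa\tau)^{i-1}$, $H_i=h_{t-i}-h_t$ and $\xi_i=q(v_{t-i})-1$. Then

$$U-1=\tau e^{-h_t}+\sum\omega_i\xi_i+\sum\omega_i(e^{H_i}-1)+\sum\omega_i(e^{H_i}-1)\xi_i.\tag{B.3}$$

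Each $H_i$ is centered normal with variance at most $2\min(s^2,i\tau^2)$. The Marcinkiewicz-Zygmund and Hölder inequalities show that $U-1$ is $O(\sqrt\tau)$ in $L^r$ for some $r>2$.

Outside an event of probability $O(e^{-c/\tau})$, we have $\max_{i\le1/\tau}|H_i|\le1$ and $\tau\sum_{i\le1/\tau}\min\{q(v_{t-i}),1\}\ge c$, for some $c>0$. There $U$ is bounded below by a positive constant. Everywhere $U\ge\tau e^{-h_t}$. So every negative moment of $U$ is bounded.

Both $(\log U)^2$ and $Q(\log U)$ are at most $(U-1)^2/U$. Uniform integrability follows.

Let $n=\lfloor\tau^{-5/4}\rfloor$. In the last sum of (B.3), the terms with $i>n$ are negligible. The remaining terms equal

$$e^{-h_t}\sum_{i\le n}\omega_i(e^{h_{t-i}}-e^{h_{t-n}})\xi_i+(e^{H_n}-1)\sum_{i\le n}\omega_i\xi_i .$$

Both sums have martingale difference terms, so this is $O_p(\tau^{3/2}\sqrt n)=o_p(\sqrt\tau)$. Expanding $e^{H_i}-1$ in the second sum of (B.3) and using (B.1), we get

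$$\log U=\tau\sum_{i\ge1}(1-\kappa\tau)^{i-1}(\kappa\xi_i-\eta_{t-i})+o_p(\sqrt\tau).$$

The leading term is also $O(\sqrt\tau)$ in $L^r$. The second moments therefore agree up to $o(\tau)$, which gives the limit. ∎

## C Proof of Theorem 2.3

Sufficiency is Theorem 2.2 with $\lambda=\infty$. For necessity, pass to a sequence along which $d\tau\le\lambda<\infty$. Appendix A shows that $\underline r(x)\ge\underline r^*(x)\ge P_*$ for all $x$. Since $\Delta>0$, the set where $\zeta_*\notin\mathcal D_x$ has positive probability. By Fatou's lemma, it suffices to prove $\underline r(x)>P_*$ on this set.

For such $x$ there is $\psi_0\perp\mathcal D_x$ of the form (A.1) with $E\{\psi_0(\eta-\zeta_*)\}=1$. Indeed, $E(\psi_0\eta)=0$ always. If no such $\psi_0$ existed, some $f\in\mathcal D_x$ would make $\zeta_*-f$ orthogonal to every $\psi_0$. This function of $v$ would then be constant, and hence zero.

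Let $C$ be the constant of Lemma A.2, and choose $T_0\ge2\lambda$ with $C\vartheta(2\lambda/T_0)\le1/2$. For $T>T_0$, apply that lemma with unit coefficients to the last $n=\lfloor T_0/\tau\rfloor$ indices. Put

$$S_*=\sum_{j<N}e^{-\kappa_*\tau(N-j)}(\eta-\zeta_*)^j .$$

By (2.5) and the lemma, there is $C_1$ independent of $T$ such that

$$\tau\|S_*\|^2\le P_*,\qquad\|Z\|^2\le C_1n+o(N),\qquad E(ZS_*)\ge\tfrac12e^{-\kappa_*T_0}n+o(N).$$

With $c=e^{-\kappa_*T_0}/(2C_1)$, it follows that $\tau\|S_*-cZ\|^2\le P_*-\epsilon_x+o(1)$, where $\epsilon_x\in(0,P_*)$ does not depend on $T$.

Approximate $\eta-\zeta_*+P_*\ell$ by $\psi_1$ with $E\gamma=P_*\kappa_*$. Lemma A.1 applies with $-cZ$ in place of $Z$ and with $V$ arbitrarily close to $(P_*-\epsilon_x)^{1/2}$. Letting $T\to\infty$ gives

$$\underline r(x)\ge P_*^2/(P_*-\epsilon_x)>P_*.\qquad∎$$
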